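# A Sharp Threshold for Expressive Lottery Tickets at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruned graph neural networks (GNNs) can retain the distinguishing power of the Weisfeiler-Leman (WL) test, and this has been proposed as a reason why some sparse initializations are winning lottery tickets. Existing guarantees for pruned networks say only that embeddings differ as real numbers. We determine when the difference survives rounding and can be learned. For relational GNNs built from tanh MLPs of at least logarithmic depth, there is a sharp threshold, and it coincides with the mean-field edge of chaos.

Above the threshold, an untrained network with independent random weights and logarithmic fan-in matches relational WL on polynomially many $n$-node graphs, with constant margin and $O(\log n)$-bit arithmetic. At width near-linear in the number of graphs, gradient descent on a linear head fits arbitrary labels in polynomial time. Below the threshold, two WL-distinguishable graphs with $n$ nodes receive embeddings at distance $\exp(-2^{\Omega(n)})$, and stable gradient training of all weights needs doubly exponential time to fit them. For bias-free networks with weight variance $g^2/\text{width}$, the critical sparsity of random pruning is exactly $1-g^{-2}$. We also obtain an explicit range of sparsities in which a magnitude-pruned ticket wins with its original weights and loses after reinitialization.

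## 1 Introduction

Message-passing GNNs distinguish at most the graphs that 1-WL distinguishes, and suitable weights attain this limit (Xu et al., 2019; Morris et al., 2019). The same holds for relational GNNs (RGNNs) and the relational test 1-RWL (Barceló et al., 2022), which also describes temporal message passing (Wałęga & Rawson, 2025).

According to the Lottery Ticket Hypothesis (LTH), a random dense network contains a sparse subnetwork that trains equally well. Frankle & Carbin (2019) observed such *winning tickets* and found that they lose their advantage when their weights are redrawn. Kummer et al. (2025) proposed expressivity as a key property of winning GNN tickets. Kummer et al. (2026) then bounded the probability that random pruning preserves 1-RWL expressivity on a finite dataset. In their experiments, separability before training predicts training success. Their optimization theory shows that certain gradients are nonzero and leaves convergence open.

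These guarantees concern exact real numbers. With analytic non-polynomial activations, almost every choice of weights is expressive in that sense, even at width one (Amir et al., 2023). Exact expressivity therefore cannot explain why the initial weights of a ticket matter. We ask at which sparsity a network with ordinary random weights stops separating graphs by an amount that a computer can represent and training can use.

**Related work.** Aamand et al. (2022) simulate WL with $O(\log n)$-bit messages and polylogarithmically many parameters per round. Their networks are specially built circuits for modular hashing and pseudorandom generation. Bravo et al. (2024) give experimental evidence that logarithmic precision suffices for simple analytic networks on random graphs. In the other direction, Davidson & Dym (2025) construct trees with nearby real features on which smooth message passing squares small differences in each round. They conjecture that poor separation at initialization is hard to overcome in training. Our lower bound uses their squaring mechanism, implemented with the parity gadget of Cai et al. (1992).

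The order-to-chaos transition of random networks comes from mean-field theory (Sompolinsky et al., 1988; Poole et al., 2016; Schoenholz et al., 2017), and our parameter $\chi$ is the one used there. Lee et al. (2020) and Hayou et al. (2021) relate signal propagation to pruning. Epping et al. (2024) show that infinitely wide graph convolutional networks avoid oversmoothing in the chaotic phase. These works do not address injective aggregation of multisets. Proofs of the strong LTH (Malach et al., 2020; Pensia et al., 2020) tailor the mask to a target network, whereas our masks depend on neither a target nor the data.

**Contributions.** We prove that (i) in the chaotic phase, standard random initializations of logarithmic width realize 1-RWL at logarithmic precision. To our knowledge, this is new even for dense networks and ordinary 1-WL. We show that (ii) this fails throughout the ordered phase, so the threshold is sharp, and that it depends on the weight law only through its variance. We prove that (iii) the same threshold separates polynomial from doubly exponential training time. Finally, (iv) we derive the reinitialization effect of Frankle & Carbin in this model.

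## 2 Preliminaries

A multi-relational graph has labeled nodes and a neighborhood $N_r(v)$ for each *branch* $r\in\mathcal B$. A branch is a relation, together with a direction if the graph is directed. Put $B=|\mathcal B|$. A dataset $\mathcal D$ consists of $N$ graphs with at most $n\ge2$ nodes each.

**Relational Weisfeiler-Leman.** The round-$0$ color of a node is its label. Its round-$(l+1)$ color records its round-$l$ color and, for each $r$, the multiset of round-$l$ colors in $N_r(v)$. We write $G\not\simeq_L H$ if the multisets of round-$L$ colors of $G$ and $H$ differ.

**Relational GNNs.** Let $\sigma=\tanh$. An MLP is a composition of $D$ layers $x\mapsto\sigma(Wx+b)$ of width $m$. Each label is encoded by an independent uniform vector in $\{-1,1\}^m$, which gives $h_v^{(0)}$. We use the RGNN layer of Kummer et al. (2026), with sums scaled by $\kappa=1/(nB)$:
$$
a_v^{(l)}=h_v^{(l)}+\kappa\sum_{r\in\mathcal B}\sum_{u\in N_r(v)}\Phi_r^{(l)}(h_u^{(l)}),\qquad h_v^{(l+1)}=\Gamma^{(l)}(a_v^{(l)}).
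$$
The graph embedding has the same form:
$$
\Psi(G)=\Gamma^{(L)}\Big(\mathbf 1+\kappa\sum_v\Phi^{(L)}(h_v^{(L)})\Big).
$$
All $\Phi$ and $\Gamma$ are MLPs with separate parameters. Their inputs lie in $[-2,2]^m$.

**Sparse initializations.** A mask leaves about $k\le m$ weights in each row of each matrix. Given the mask, the surviving weights are independent copies of $\sqrt{\gamma/k}\,\xi$, and the biases are independent $\mathcal N(0,\beta^2)$ with $\beta\ge0$. We call $k$ the *fan-in* and $\gamma>0$ the *gain*. The law $\nu$ of $\xi$ is symmetric and subgaussian, has variance one, and has a density bounded below by a positive constant on some interval. This covers uniform and Gaussian weights, both before and after magnitude pruning.

**Order and chaos.** Let $Z$ be standard normal, and set
$$
V(q)=\beta^2+\gamma\,\mathbb E\,\sigma(\sqrt qZ)^2,\qquad J(q)=\mathbb E\,\sigma'(\sqrt qZ)^2 .
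$$
The function $V$ is increasing and bounded, and $V(q)/q$ is strictly decreasing. So $V$ has a unique positive fixed point $q_*$ if $\beta>0$ or $\gamma>1$. Otherwise we put $q_*=0$. Define
$$\chi=\gamma J(q_*).$$
The initialization is *chaotic* if $\chi>1$ and *ordered* if $\chi<1$.

For $\beta=0$ these conditions are $\gamma>1$ and $\gamma<1$. Indeed, $\chi=\gamma$ if $\gamma\le1$. If $\gamma>1$, the Gaussian Poincaré inequality, which is strict for nonlinear functions, gives $q_*=V(q_*)<\chi q_*$.

**Finite precision.** An *implementation with tolerance $\varepsilon$* replaces each layer by a map into $[-1,1]^m$ that is within $\varepsilon$ of it in every coordinate. The error may be any fixed measurable function of that layer's input and parameters. Aggregation is exact.

Fixed-point arithmetic with $O(\log(nBk/\varepsilon))$ bits for weights and activations is of this form, outside the exponentially unlikely event that a row of parameters is unusually large. Fixed-point sums are exact, and rounding after multiplication by $\kappa$ is charged to the next layer.

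All proofs are in Appendices A and B.

## 3 Finite-Precision Expressivity and Lottery Tickets

Fix $\gamma,\beta,\nu$ with $\chi\neq1$. The results below hold for constants $c,C>0$ that depend only on these three. Let $\delta\in(0,1/2)$ and $L\ge1$, and assume
$$
D\ge C\log(nB),\qquad k\ge C\log(NnBLDm/\delta). \tag{1}
$$
The mask may have independent Bernoulli$(k/m)$ entries. It may also be *any* fixed mask with between $(1-c)k$ and $(1+c)k$ ones per row, so dense and structured masks are included.

**Theorem 3.1 (Expressivity threshold).**

**(a)** *Let $\chi>1$. Fix a dataset $\mathcal D$ and an implementation with tolerance at most $(nB)^{-C}$. With probability at least $1-\delta$, for all $G,H\in\mathcal D$,*
$$
G\not\simeq_LH\iff\Psi(G)\ne\Psi(H)\iff\|\Psi(G)-\Psi(H)\|_\infty\ge c .
$$
*The same equivalences hold between node colors and node embeddings in every round $l\le L$.*

**(b)** *Let $\chi<1$, $L\ge C\log k$ and $n\ge4L+4$. There are graphs $G_+\not\simeq_LG_-$, depending only on $L$, with $4L+4$ nodes, maximum degree four, one relation and five labels, such that with probability at least $1-\delta$ the exact network satisfies*
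$$
\|\Psi(G_+)-\Psi(G_-)\|_\infty\le\exp(-2^{L/3}).
$$

Suppose $N,B,L$ and $1/\delta$ are polynomial in $n$. Then part (a) needs width, MLP depth and word length only $O(\log n)$. In particular, the precision need not grow linearly with the number of rounds. Under the same size conditions, part (b) gives embeddings that are within $2^{-2^{\Omega(n)}}$ of each other. One may also take $\mathcal D$ to contain *all* graphs with at most $n$ nodes over a fixed alphabet. Width $O(Bn^2)$ then suffices, still with $O(\log n)$-bit numbers.

The main difficulty in (a) is aggregation. Chaos separates pairs of vectors, but a node sums up to $n$ vectors in dimension $O(\log n)$. These can be linearly dependent, and pairwise separation does not prevent cancellation. We perturb the weights of a neuron in a direction to which one summand responds faster than all others. In a complex strip, that summand then has a pole that the others cannot cancel. This forces an inverse-polynomial gap between distinct sums, and the next MLP amplifies the gap to a constant.

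The resulting representation also has a familiar geometry. Let $\bar h^{(l)}(G)$ be the mean of the node embeddings of $G$. Let $K_l(G,H)$ be the fraction of pairs in $V(G)\times V(H)$ with equal round-$l$ colors. This is the size-normalized $l$-th term of the WL subtree kernel (Shervashidze et al., 2011).

**Proposition 3.2.** *Let $\beta=0$, $\gamma>1$ and $\omega>0$, and allow $c,C$ to depend on $\omega$. In the setting of Theorem 3.1(a), with probability at least $1-\delta$,*
$$
\Big|\frac{\gamma}{q_*m}\big\langle\bar h^{(l)}(G),\bar h^{(l)}(H)\big\rangle-K_l(G,H)\Big|\le\omega\qquad(G,H\in\mathcal D,\ 1\le l\le L).
$$

The network does not depend on $\mathcal D$, so $\mathcal D$ may include test graphs.

**Temporal and cross-graph message passing.** Part (a) applies to any multi-relational input. It therefore covers RGNNs run on the global and local knowledge graphs of Wałęga & Rawson (2025) and on the compound graphs of Kummer et al. (2026). For a temporal graph with $n$ nodes and $T$ snapshots, MLP depth $O(\log(nT))$ suffices.

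**Optimization of expressive lottery tickets.** Add a linear head $f(G)=\langle\alpha,\Psi(G)\rangle$, initialized at $\alpha=0$, and use the loss
$$\mathcal L=\tfrac12\sum_{G\in\mathcal D}(f(G)-y(G))^2.$$
Let $\theta$ collect the head, the biases and all surviving weights. Call a training run *$\eta$-stable* if, for all $t$,
$$
\|\theta_{t+1}-\theta_t\|_2\le\eta\|\nabla\mathcal L(\theta_t)\|_2\qquad\text{and}\qquad\mathcal L(\theta_t)\le\mathcal L(\theta_0).
$$
This includes gradient descent with arbitrary per-parameter step sizes up to $\eta$, provided the loss never exceeds its initial value.

**Theorem 3.3 (Training threshold).**

**(a)** *Let $\chi>1$ and $m\ge CN\log(2N)$. Suppose the graphs of $\mathcal D$ are pairwise distinguished in $L$ rounds, and $\Psi$ is computed with tolerance at most $(NnB)^{-C}$. With probability at least $1-\delta$, for every $y\in\mathbb R^N$, gradient descent on $\alpha$ with step size $1/(Nm)$ satisfies*
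$$
\mathcal L(\theta_t)\le\exp\big(-t/(2N)^C\big)\,\mathcal L(\theta_0).
$$

**(b)** *In the setting of Theorem 3.1(b), let $\mathcal D=\{G_+,G_-\}$ and $y(G_\pm)=\pm1$, so that $\mathcal L(\theta_0)=1$. With probability at least $1-\delta$, every $\eta$-stable run has $\mathcal L(\theta_t)\ge1/2$ for all $t\le\exp(2^{L/3})/\eta$.*

In (a), a ticket can have $\widetilde O(N)$ weights per layer, while its dense parent has $\widetilde\Theta(N^2)$.

Now consider a dense bias-free network with centered uniform weights of variance $g^2/m$, where $g>1$. Fix a sparsity $\rho\in(0,1)$ and put $k=(1-\rho)m$. *Random pruning* deletes each weight independently with probability $\rho$. *Magnitude pruning* deletes the weights whose absolute value lies below the $\rho$-quantile of its distribution. Say that a ticket *wins* if parts (a) of Theorems 3.1 and 3.3 apply to it, and *loses* if parts (b) apply.

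**Corollary 3.4 (The original initialization matters).** *Put $\rho_c=1-g^{-2}$. Random pruning wins for $\rho<\rho_c$ and loses for $\rho>\rho_c$. Magnitude pruning wins for $\rho<\rho_c^{1/3}$ and loses for $\rho>\rho_c^{1/3}$. For*
$$\rho_c<\rho<\rho_c^{1/3},$$
*the magnitude-pruned ticket wins with its original weights, and the same mask loses when its weights are redrawn from the dense initialization.*

In this range, both the dense network and the ticket reach loss $1/100$ on $\{G_+,G_-\}$ in a constant number of steps. The reinitialized ticket needs a number of steps that is doubly exponential in the size of the graphs.

## 4 Numerical Illustrations

The table lists critical sparsities for bias-free networks. The entries are evaluations of the formulas in Appendix B.3, not experimental results.

| $g$ | Random pruning or reinitialized mask | Magnitude pruning, uniform | Magnitude pruning, Gaussian |
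|---|---|---|---|
| $\sqrt2$ | 50.0% | 79.4% | 87.6% |
| $5/3$ | 64.0% | 86.2% | 92.7% |
| $2$ | 75.0% | 90.9% | 95.7% |

The theorems also give a remedy. Multiplying the surviving weights of a randomly pruned chaotic network by $(1-\rho)^{-1/2}$ restores its gain. The rescaled ticket wins at every sparsity that leaves the logarithmic fan-in required by (1).

## 5 Conclusion

For the RGNNs studied here, the single number $\chi$ decides whether a sparse initialization realizes 1-RWL at logarithmic precision and whether it can be trained efficiently in the worst case. Expressivity and winning thus share one threshold, once expressivity is measured quantitatively. The critical case $\chi=1$ and the regime of constant fan-in remain open.

## References

- Aamand, A., et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
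- Amir, T., Gortler, S., Avni, I., Ravina, R., Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- Barceló, P., Galkin, M., Morris, C., Romero Orth, M. Weisfeiler and Leman go relational. LoG, 2022.
- Bravo, C., Kozachinskiy, A., Rojas, C. On dimensionality of feature vectors in MPNNs. ICML, 2024.
- Cai, J.-Y., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
- Davidson, Y., Dym, N. On the Hölder stability of multiset and graph neural networks. ICLR, 2025.
- Epping, B., René, A., Helias, M., Schaub, M. Graph neural networks do not always oversmooth. NeurIPS, 2024.
- Fefferman, C. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana, 1994.
- Frankle, J., Carbin, M. The lottery ticket hypothesis: Finding sparse, trainable neural networks. ICLR, 2019.
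- Hayou, S., Ton, J.-F., Doucet, A., Teh, Y. W. Robust pruning at initialization. ICLR, 2021.
- Kummer, L., et al. Weisfeiler and Leman go gambling: Why expressive lottery tickets win. ICML, 2025.
- Kummer, L., et al. A unifying relational perspective on expressive lottery tickets. ICML, 2026. arXiv:2608.18819.
- Lee, N., Ajanthan, T., Gould, S., Torr, P. A signal propagation perspective for pruning neural networks at initialization. ICLR, 2020.
- Malach, E., Yehudai, G., Shalev-Shwartz, S., Shamir, O. Proving the lottery ticket hypothesis: Pruning is all you need. ICML, 2020.
- Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.
- Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H., Papailiopoulos, D. Optimal lottery tickets via SubsetSum. NeurIPS, 2020.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
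- Schoenholz, S., Gilmer, J., Ganguli, S., Sohl-Dickstein, J. Deep information propagation. ICLR, 2017.
- Shervashidze, N., et al. Weisfeiler-Lehman graph kernels. JMLR, 2011.
- Sompolinsky, H., Crisanti, A., Sommers, H.-J. Chaos in random neural networks. Phys. Rev. Lett., 1988.
- Wałęga, P. A., Rawson, M. Expressive power of temporal message passing. AAAI, 2025.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? ICLR, 2019.

## A Proofs (Main Paper)

### A.1 Conventions

Constants may change from line to line and never depend on $N,n,B,L,D,m,k,\delta$. The constants of Section 3 are chosen last, first $c$ and then $C$. We may therefore assume that $k$ exceeds any given constant, and that the tolerance and the relative imbalance of the rows are below any given constant.

An event is *negligible* if its probability, conditional on the preceding layers, is at most $Ce^{-ck}$. We discard at most $(NnBLDm)^{O(1)}$ negligible events, so by (1) their total probability is at most $\delta$. An unbalanced row of a Bernoulli mask is negligible by Chernoff's bound. We fix a balanced mask from now on.

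Let $\mathcal S$ consist of all row supports, together with at most $m$ sets of size $\lceil k\rceil$ that cover $\{1,\dots,m\}$. Write
$$
\langle x,y\rangle_S=\frac1k\sum_{j\in S}x_jy_j,\qquad\|x\|_S^2=\langle x,x\rangle_S .
$$
A neuron with support $S$ has preactivation
$$z(x)=\sqrt{\gamma/k}\sum_{j\in S}\xi_jx_j+\beta Z_0,$$
where $Z_0$ is standard normal. Its variance is $q_S(x)=\beta^2+\gamma\|x\|_S^2$. Given the inputs, the neurons of a layer are independent.

### A.2 One neuron

**Lemma A.1.** *Let $I\subset(0,\infty)$ be a compact interval and $\tau\in(0,1/2]$. Let $x,y\in[-2,2]^m$, and suppose $z=z(x)$ and $z'=z(y)$ have variances $q,q'\in I$. Put*
$$
X_\mu=\sigma(z')-\mu\sigma(z),\qquad s=\min_\mu\|z'-\mu z\|_{L^2},\qquad\Delta=\min_\pm\|z'\pm z\|_{L^2}.
$$
*For $k\ge k_0(I,\tau)$ and all $\mu\in\mathbb R$:*

1. *$\|X_\mu\|_{L^2}\ge c_I\Delta$ and $\|X_\mu\|_{L^4}\le C_I\|X_\mu\|_{L^2}$.*
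2. *$\mathbb EX_\mu^2\ge\min\{(1-\tau)J(q)s^2,\ c_{I,\tau}\}$.*
3. *If $|q-q'|\le c_{I,\tau}$, then $\mathbb EX_1^2\le(J(q)+\tau)\,\mathbb E(z'-z)^2$.*

*Proof.* Let $Y$ be a linear form of variance one in the $\xi_j$ and $Z_0$. Let $F$ and its first three derivatives be bounded. We claim that replacing the $\xi_j$ by standard Gaussians changes $\mathbb EF(z)Y^i$, for $i=0,1,2$, by $O(k^{-1/2})$.

Use Lindeberg's method of replacing one variable at a time. Let $u_j,w_j$ be the coefficients of $\xi_j$ in $z,Y$. Since $i\le2$, every term of the third derivative in $\xi_j$ contains a factor $u_j$. The moments of $Y$ are bounded because $\nu$ is subgaussian. The total error is therefore $O(\sum_j|u_j|(u_j^2+w_j^2))$, which is $O(k^{-1/2})$ because $\max_j|u_j|=O(k^{-1/2})$. The same bound holds for the three second moments of $(\sigma(z),\sigma(z'))$.

These facts also apply with $-z'$ in place of $z'$. Since $\sigma$ is odd, for parts 1 and 2 we may assume that $d:=\|z'-z\|_{L^2}$ equals $\Delta$. The case $d=0$ is immediate.

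*Small $d$.* Take $Y=(z'-z)/d$. Then $\sigma(z')-\sigma(z)=d\,\sigma'(z)Y+O(d^2)$ in $L^2$. In the Gaussian model, $z=\sqrt qZ$ and $Y=aZ+a'Z'$, where $Z'$ is an independent standard normal, $a^2+a'^2=1$ and $a'^2=s^2/d^2$. Hence
$$
\min_\mu\mathbb EX_\mu^2=d^2\big(a^2J_1(q)+a'^2J(q)+O(d+k^{-1/2})\big), \tag{2}
$$
$$
\mathbb EX_1^2=d^2\big(a^2\,\mathbb E[Z^2\sigma'(\sqrt qZ)^2]+a'^2J(q)+O(d+k^{-1/2})\big). \tag{3}
$$
Here $J_1(q)$ is the squared $L^2$ distance from $Z\sigma'(\sqrt qZ)$ to the line spanned by $\sigma(\sqrt qZ)$. It is positive, since the first function is nonzero and vanishes at infinity while the second does not vanish there. So $J_1$ and $J$ are bounded below on $I$.

For $d\le d_0(I,\tau)$ and large $k$, the error in (2) is thus at most a $\tau$ fraction of the main term. This gives part 2 and, with $\tau=1/2$, the first claim of part 1. Since $\sigma'(\sqrt qZ)^2$ decreases in $|Z|$, Chebyshev's association inequality gives $\mathbb E[Z^2\sigma'(\sqrt qZ)^2]\le J(q)$. So (3) gives part 3.

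*The case $d\ge d_0$.* For a Gaussian pair with $\Delta>0$, the variables $\sigma(z)$ and $\sigma(z')$ are linearly independent. This is clear if the pair is nondegenerate. If $z'=\lambda z$, an identity $\sigma(\lambda z)=\mu\sigma(z)$ forces $\mu=\lambda$ at zero and $|\mu|=1$ at infinity, contradicting $\Delta>0$. The covariance matrices with diagonal in $I$ and $\Delta\ge d_0$ form a compact set. By Gaussian replacement, $\min_\mu\mathbb EX_\mu^2$ is therefore bounded below. As $\Delta$ is bounded above, both lower bounds follow.

For part 3, first take a Gaussian pair with equal variances $q$ and correlation $t$. Let $\hat\sigma_j$ be the orthonormal Hermite coefficients of $\sigma(\sqrt q\,\cdot)$. Then
$$
\mathbb EX_1^2=2\sum_j\hat\sigma_j^2(1-t^j)\le2(1-t)\sum_jj\hat\sigma_j^2=J(q)d^2 .
$$
For small $|q-q'|$ and large $k$, uniform continuity and Gaussian replacement add an error of at most $\tau d_0^2$.

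*Fourth moments.* Write $X_\mu=(\sigma(z')-\sigma(z))+(1-\mu)\sigma(z)$. This gives $\|X_\mu\|_{L^4}\le C\Delta+|1-\mu|$ and $c_I|1-\mu|\le\|X_\mu\|_{L^2}+\Delta$. Now apply the first claim of part 1. ∎

### A.3 One MLP

**Lemma A.2.** *Let $0<q_-<q_*<q_+$ and $\zeta>0$. There is a constant $D_0$ with the following property. Suppose $q_S(x)\in[q_-,q_+]$ for all $S\in\mathcal S$. Outside negligible events, the same holds for the image of $x$ after every layer of an MLP, and from layer $D_0$ on these variances are within $\zeta$ of $q_*$.*

*Proof.* Shrink $\zeta$ so that $q_*\pm\zeta\in[q_-,q_+]$. There is $\tau>0$ with $V(q)\ge q+2\tau$ on $[q_-,q_*-\zeta]$ and $V(q)\le q-2\tau$ on $[q_*+\zeta,q_+]$. If all variances lie in $[a,b]$, then Gaussian replacement, monotonicity of $V$ and Hoeffding's inequality put the next variances in $[V(a)-\tau,V(b)+\tau]$. So each endpoint moves inward by $\tau$ per layer until it reaches $q_*\pm\zeta$, and the final interval is invariant. ∎

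A family of vectors $x_i\in[-1,1]^m$ is *$\vartheta$-spread* if, for all $S\in\mathcal S$, all $i$ and all $j\ne i$,
$$\|x_i\|_S^2\ge\vartheta\qquad\text{and}\qquad\|x_i\|_S^2\ge\vartheta+|\langle x_i,x_j\rangle_S|.$$
This implies $\|x_i\pm x_j\|_S^2\ge2\vartheta$, and hence $\|x_i-x_j\|_\infty\ge\sqrt\vartheta$.

**Lemma A.3 (Expansion).** *Let $\chi>1$. There is $\vartheta\in(0,1/2]$, depending only on $\gamma,\beta,\nu$, such that for every $c_0>0$ there is $C_0$ with the following property. Let $t\in(0,1/2]$, and let $x_1,\dots,x_p\in[-2,2]^m$ satisfy*
$$\|x_i\|_S\ge c_0,\qquad\|x_i\pm x_j\|_S\ge t\qquad(i\ne j,\ S\in\mathcal S).$$
*Suppose $D\ge C_0\log(1/t)$ and the tolerance is $\varepsilon\le t/C_0$. Then, outside $O(p^2D|\mathcal S|/t)$ negligible events, the images of the family after $D-1$ layers and after $D$ layers are $\vartheta$-spread.*

*Proof.* By Lemma A.2, all variances stay in a compact interval $I$ that depends on $c_0$. Follow one pair $x,y$ through the MLP and track
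$$d=\min_{S\in\mathcal S}\min_\mu\|y-\mu x\|_S.$$
Every neuron reading this pair has $\Delta\ge s\ge\sqrt\gamma\,d$. In the first layer we also have $\Delta\ge\sqrt\gamma\,t$.

*One layer.* Suppose every neuron of a layer has $\min_\mu\mathbb EX_\mu^2\ge u^2>0$. Fix $\mu$, $S$ and a small $\tau>0$. The variables $X_\mu^2/\mathbb EX_\mu^2$ of the neurons indexed by $S$ are independent and nonnegative. They have mean one and, by Lemma A.1(1), bounded second moments. The inequality $e^{-w}\le1-w+w^2/2$ for $w\ge0$ shows that their sum is at least $(1-\tau)|S|$ outside a negligible event.

By Hoeffding's inequality, the $S$-norms of the two outputs are bounded below, and they are at most $2$. So the minimizing $\mu$ lies in a bounded interval. A net of mesh $\tau u/2$ in that interval shows that the implemented outputs satisfy
$$
d_{\rm new}\ge(1-2\tau)u-C\varepsilon. \tag{4}
$$
Below we always have $u\ge ct$, so the net has $O(1/t)$ points.

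*Choice of constants.* Since $\gamma J(q_*)>1$, we can choose $\tau,c_1>0$ and $\zeta\le q_*/2$ such that
$$(1-2\tau)^2(1-\tau)\gamma J(q)\ge(1+2c_1)^2\qquad\text{whenever }|q-q_*|\le\zeta.$$
For such variances, (4) and Lemma A.1(2) on the interval $[q_*/2,2q_*]$ give
$$
d_{\rm new}\ge\min\{(1+2c_1)d,\ 2s_0\}-C\varepsilon, \tag{5}
$$
where $s_0>0$ depends only on $\gamma,\beta,\nu$. Put $v_*=(q_*-\beta^2)/\gamma>0$. Shrink $\zeta$ so that $\zeta/\gamma\le\min\{s_0^2/8,v_*/2\}$, and take $D_0$ from Lemma A.2.

*Iteration.* By (4) and Lemma A.1(1), each of the first $D_0$ layers loses at most a constant factor. So $d\ge c't$ after them. For large $C_0$, (5) then gives $d_{\rm new}\ge\min\{(1+c_1)d,s_0\}$. After $O(\log(1/t))$ more layers we have $d\ge s_0$, and this persists.

From then on, both squared $S$-norms are within $\zeta/\gamma$ of $v_*$, and
$$2|\langle x,y\rangle_S|\le\|x\|_S^2+\|y\|_S^2-s_0^2\le2\|x\|_S^2-\tfrac34s_0^2 .$$
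Take $\vartheta=\min\{s_0^2/4,v_*/2,1/2\}$, which does not depend on $c_0$. ∎

From now on, "spread" refers to this $\vartheta$.

**Lemma A.4 (Contraction).** *Let $\chi<1$ and write $|x|=\max_{S\in\mathcal S}\|x\|_S$. For fixed $x,y\in[-2,2]^m$, an exact MLP $F$ of depth $D\ge C$ satisfies $|F(x)-F(y)|\le e^{-cD}|x-y|$ outside negligible events.*

*Proof.* In each neuron, $X_1^2\le(z'-z)^2$. The latter has mean at most $\gamma|x-y|^2$ and subexponential norm $O(|x-y|^2)$. By Bernstein's inequality, a layer multiplies $|x-y|^2$ by at most $\gamma+\tau$, for any fixed $\tau>0$. If $\beta=0$, then $\gamma<1$ and we are done.

If $\beta>0$, Lemma A.2 applies with $q_-=\beta^2$. After $D_0$ layers, Lemma A.1(3) improves the factor to $\chi+\tau<1$. The first $D_0$ layers cost only a constant factor. ∎

### A.4 Sums do not cancel

Poles of $\tanh$ are a classical tool for proving exact linear independence (Fefferman, 1994). The next lemma gives a quantitative version for random weights.

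**Lemma A.5.** *Let $x_1,\dots,x_p$ be spread and $k\ge C\log(2p)$. Let the real numbers $u_0,\dots,u_p$ satisfy $\max_{i\ge1}|u_i|\ge1$ and $\sum_{i\ge0}|u_i|\le A$, where $A\ge2$. Then every neuron satisfies*
$$
\mathbb P\Big(\Big|u_0+\sum_{i=1}^pu_i\sigma(z(x_i))\Big|\ge A^{-C}\Big)\ge\frac12 .
$$

*Proof.* Assume $|u_1|\ge1$. Let $S$ be the support of the neuron, and write $z_i=z(x_i)$.

*Step 1: a shift that barely changes the law of the weights.* Write $\nu=p_0\nu_0+(1-p_0)\nu_1$, where $p_0>0$ and $\nu_0$ has density $\psi^2$ for a smooth, compactly supported $\psi\ge0$. Let $S'\subseteq S$ index the weights drawn from $\nu_0$. By Hoeffding's inequality, with probability at least $0.9$,
$$|\langle x_1,x_i\rangle_{S'}-p_0\langle x_1,x_i\rangle_S|\le p_0\vartheta/4\quad\text{for all }i.$$
For such $S'$ we have $3p_0\vartheta/4\le\|x_1\|_{S'}^2\le2$. The numbers $\lambda_i=\langle x_1,x_i\rangle_{S'}/\|x_1\|_{S'}^2$ then satisfy
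$$\lambda_1=1,\qquad|\lambda_i|\le\lambda:=1-p_0\vartheta/4\quad(i\ge2).$$

Put $w_j=x_{1,j}/(\sqrt{\gamma k}\,\|x_1\|_{S'}^2)$ for $j\in S'$, and $w_j=0$ otherwise. Then $\|w\|_2\le C$, and the shift $\xi\mapsto\xi+tw$ sends each $z_i$ to $z_i+\lambda_it$.

We have $\|\psi(\cdot-a)-\psi\|_{L^2(\mathbb R)}\le C|a|$, and squared Hellinger distance is subadditive over products. So, given $S'$, the shift changes the law of $\xi$ by at most $C|t|$ in total variation. Fix a constant $t_0>0$ for which this is at most $0.1$ on $[0,t_0]$, and let $t$ be independent and uniform on that interval. Also fix a constant $R$ with $\mathbb P(|z_1|>R)\le0.1$.

*Step 2: most shifts give a large sum.* Condition on $S'$ as above and on weights and a bias with $|z_1|\le R$. The shifted sum is $f(z_1+t)$, where
$$
f(\zeta)=u_0+u_1\tanh\zeta+\sum_{i\ge2}u_i\tanh\big(z_i+\lambda_i(\zeta-z_1)\big).
$$
Choose a constant $h$ with $\pi/2<h<\min\{\pi,\pi/(2\lambda)\}$, and consider the strip $0\le\operatorname{Im}\zeta\le h$. For $i\ge2$, the argument of $\tanh$ has imaginary part at most $\lambda h<\pi/2$ in absolute value. These terms are therefore holomorphic and bounded by $C|u_i|$. The only pole of $\tanh\zeta$ in the strip is $\mathrm i\pi/2$, with residue $1$. Thus
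$$F(\zeta)=f(\zeta)\,\frac{\zeta-\mathrm i\pi/2}{\zeta+\mathrm i\pi/2}$$
is holomorphic on the closed strip and bounded by $M=CA$. Moreover, $|F|=|f|$ on the real line, and $|F(\mathrm i\pi/2)|=|u_1|/\pi\ge1/\pi$.

The function $\log(M/|F|)$ is nonnegative and superharmonic. The Poisson inequality gives
$$
\int_{\mathbb R}\log\frac{M}{|f(x)|}\,P(x)\,dx\le\log(\pi M),
$$
where $P$ is the Poisson kernel of the strip at $\mathrm i\pi/2$, restricted to the real boundary. This kernel is continuous and positive, so it is bounded below on $[-R,R+t_0]$. Hence $\mathbb E_t\log(M/|f(z_1+t)|)\le C\log A$. By Markov's inequality, $|f(z_1+t)|\ge A^{-C'}$ with probability at least $0.9$ over $t$.

The four losses of $0.1$ come from the choice of $S'$, the total variation distance, the size of $z_1$ and the choice of $t$. They sum to less than $1/2$. ∎

### A.5 Proof of Theorem 3.1(a)

The implementation is deterministic and aggregation is exact, so equal colors give equal embeddings. We prove by induction on $l$ that the embeddings of the distinct round-$l$ colors in $\mathcal D$ form a spread family. There are at most $Nn$ such colors. For $l=0$, the claim is Hoeffding's inequality for random sign vectors.

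Assume the claim for $l$, and omit this superscript. By Lemma A.3, in each $\Phi_r$ the inputs to the last layer are spread. We verify the hypotheses of Lemma A.3 for the inputs $a_v$ of $\Gamma$.

*Norms.* Condition on everything except the last layers of the $\Phi_r$, and first evaluate those layers exactly. The coordinates of $a_v-h_v$ are independent. They have mean zero, because the parameters are symmetric and $\sigma$ is odd. Hence $\mathbb E\|a_v\|_S^2\ge\|h_v\|_S^2\ge\vartheta$. By Hoeffding's inequality, and allowing for the tolerance, $\|a_v\|_S\ge c_0:=\sqrt\vartheta/2$ outside a negligible event.

*Separation.* Let $v,w$ have different round-$(l+1)$ colors, and fix a sign. Then
$$
a_v\pm a_w=h_v\pm h_w+\kappa\sum_r\sum_iu_{r,i}\,\Phi_r(h_i),
$$
where $i$ ranges over round-$l$ colors and the $u_{r,i}$ are integers with $\sum_i|u_{r,i}|\le2n$ for each $r$.

If all $u_{r,i}$ vanish, then $v$ and $w$ have the same neighbor counts. Their round-$l$ colors must then differ, so $\|a_v\pm a_w\|_S^2\ge2\vartheta$.

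Otherwise, choose $r$ with a nonzero coefficient. Condition on everything except the last layer of $\Phi_r$, and evaluate that layer exactly. The coordinates of $(a_v\pm a_w)/\kappa$ are independent, and each has the form in Lemma A.5 with $A=4nB$. Outside a negligible event, at least $k/4$ of the coordinates in $S$ have absolute value at least $A^{-C}$. Restoring the implementation error gives
$$
\|a_v\pm a_w\|_S\ge\tfrac12\kappa A^{-C}-4\varepsilon\ge t:=(nB)^{-C_1}
$$
for a constant $C_1$.

Neither $c_0$ nor $t$ depends on $l$. By (1) and the bound on the tolerance, Lemma A.3 applies to $\Gamma$ and completes the induction.

The readout is the same step with one branch, with $\mathbf 1$ in place of $h_v$, and with color counts in place of neighbor counts. So the embeddings of distinguishable graphs are spread, and so are their inputs to the very last layer. The theorem follows with margin $\sqrt\vartheta$. ∎

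### A.6 Proof of Theorem 3.1(b)

**The graphs.** Write $L=2T+1+o$ with $o\in\{0,1\}$. For $0\le l\le T$, take nodes $P(l,i,s)$ and $Q(l,s,s')$, where $i\in\{1,2\}$ and $s,s'\in\{\pm1\}$. Join $Q(l,s,s')$ to $P(l,1,s)$ and $P(l,2,s')$. If $l<T$, also join it to $P(l+1,1,ss')$ and $P(l+1,2,ss')$. The labels are as follows.

- If $o=0$, the node $P(0,i,s)$ has label $(\mathrm{bottom},s)$. If $o=1$, it instead receives a pendant neighbor with that label.
- In $G_\pm$, the node $Q(T,s,s')$ has label $(\mathrm{top},\pm ss')$.
- All other nodes have a blank label.

Each graph has $4L+4$ nodes. In the directed setting, replace each edge by two opposite arcs of one relation.

Give the nodes $P(l,\cdot,\cdot)$ height $2l+o$, the nodes $Q(l,\cdot,\cdot)$ height $2l+1+o$, and the pendant nodes height $0$. The top nodes have height $L$. For every round $t\le L$:

- **(F1)** The color of a node of height greater than $t$ depends only on its height and label.
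- **(F2)** A node of height less than $L$ has the same color in both graphs.

Both follow by induction on $t$. For (F1), nodes of a given height at least two see the same multiset of heights and labels among their neighbors. For (F2), only the nodes $P(T,i,s)$ have top neighbors. In either graph they have exactly one with each top label, and (F1) applies to these neighbors before round $L$.

We claim that in round $2l+o$, the color of $P(l,i,s)$ is independent of $i$ and differs for the two signs $s$. This holds for $l=0$. If it holds for $l<T$, then by (F1) the next color of $Q(l,s,s')$ determines and is determined by $s+s'$. The lower neighbors of $P(l+1,i,+1)$ have sums $2$ and $-2$, while those of $P(l+1,i,-1)$ both have sum $0$. Together with (F1), this proves the claim for $l+1$.

In round $L$, the color of a top node therefore determines its label and $s+s'$. The label $(\mathrm{top},-1)$ occurs with sum $0$ in $G_+$ but not in $G_-$. Thus $G_+\not\simeq_LG_-$.

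**A recursion for the embeddings.** Let $x_\pm$ be the embeddings of $P(l,i,\pm1)$ in round $2l+o$, and put $e_l=x_+-x_-$. Let $\bar\Phi$ be $\kappa$ times the sum of the one or two message MLPs of the relation in that round. Put $u=\bar\Phi(x_+)-\bar\Phi(x_-)$.

By (F1), the next embedding of $Q(l,s,s')$ is $\Gamma(a+\frac{s+s'}2u)$, where $a$ depends only on the label of the node. Let primes denote the following round, and put $F=\bar\Phi'\circ\Gamma$. For $l<T$ there is a vector $a'$ with
$$
e_{l+1}=\Gamma'\big(a'+F(a+u)+F(a-u)\big)-\Gamma'\big(a'+2F(a)\big). \tag{6}
$$
Define $e_{T+1}=\Psi(G_+)-\Psi(G_-)$. By (F2), only top nodes contribute to the difference between the two inputs of $\Gamma^{(L)}$. This difference is the difference of two terms $F(a+u)+F(a-u)-2F(a)$, one for each top label, now with $F=\kappa\Phi^{(L)}\circ\Gamma^{(L-1)}$.

**Squaring.** Outside negligible events, every row of weights has $\ell_1$ norm $O(\sqrt k)$. Choose $A=C\sqrt k\ge\sqrt{2k}$ that bounds these norms throughout the Euclidean unit ball around $\theta_0$. In the maximum norm, a composition of $j$ layers has first derivative at most $A^j$ and second derivative at most $jA^{2j}$, because $|\sigma'|,|\sigma''|\le1$. Hence
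$$\|F(a+u)+F(a-u)-2F(a)\|_\infty\le2DA^{4D}\|u\|_\infty^2,\qquad\|u\|_\infty\le A^D\|e_l\|_\infty.$$
Put $K=A^{9D}$. Throughout the unit ball, we obtain
$$
\|e_{l+1}\|_\infty\le4DA^{7D}\|e_l\|_\infty^2\le K\|e_l\|_\infty^2\qquad(0\le l\le T). \tag{7}
$$

**Contraction starts the squaring.** At $\theta_0$, apply Lemma A.4 to each pair of inputs occurring in $u$ and in (6). Each pair lies in $[-2,2]^m$ and is independent of the MLP that receives it. This gives
$$|e_{l+1}|\le2e^{-4cD}|e_l|\le e^{-cD}|e_l|\qquad(l<T).$$
We have $|e_0|\le3$ and $\log K=O(D\log k)$. Also $\|x\|_\infty\le\sqrt k\,|x|$, since $\mathcal S$ covers all coordinates. So $\|e_{l_0}\|_\infty\le K^{-2}/2$ for some $l_0=O(\log k)$. The assumption on $L$ ensures $l_0\le L/10$.

**Nearby parameters.** Differentiate the activations along a unit direction in parameter space, inside the unit ball. Let $M_1,M_2$ bound the first two derivatives in the maximum norm. One layer replaces them by at most
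$$M_1'=AM_1+3A,\qquad M_2'=AM_2+2AM_1+(M_1')^2.$$
An aggregation at most doubles them. Every path has at most $2D(L+1)$ layers, so
$$M_1,M_2\le K^{C_2L}. \tag{8}$$

Put $R_0=K^{-C_2L-2}/4$. Within distance $R_0$ of $\theta_0$, we still have $\|e_{l_0}\|_\infty\le K^{-2}$. By (7), $K\|e_{l+1}\|_\infty\le(K\|e_l\|_\infty)^2$. Since $T+1-l_0\ge0.4L$,
$$
\|\Psi_\theta(G_+)-\Psi_\theta(G_-)\|_\infty\le K^{-2^{0.4L}}\qquad\text{whenever }\|\theta-\theta_0\|_2\le R_0. \tag{9}
$$
Taking $\theta=\theta_0$ proves the theorem. ∎

### A.7 Proof of Proposition 3.2

We continue the proof of Lemma A.3 for a pair $x,y$. Let $t_{\max}$ be the largest absolute correlation of $z(x)$ and $z(y)$ over $S\in\mathcal S$. Once $d\ge s_0$, we have $t_{\max}\le1-c_2$ for a constant $c_2>0$.

For a Gaussian pair with variances $q_*$ and correlation $t$, applying $\sigma$ gives correlation
$$F(t)=\sum_{j\text{ odd}}\hat\sigma_j^2t^j\Big/\sum_j\hat\sigma_j^2.$$
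This function is odd and increasing, and $F(t)<t$ on $(0,1)$ because $\sigma$ is nonlinear. We may assume $\omega$ is small. Choose $\tau>0$ with $F(t)\le t-2\tau$ on $[\omega/2,1-c_2]$.

For small enough $\zeta$, continuity, Gaussian replacement and Hoeffding's inequality show that a layer maps $t_{\max}$ to at most $F(t_{\max})+\tau$. After a constant number of further layers, $t_{\max}\le\omega/2$, and this persists.

Now apply Hoeffding's inequality to all $m$ coordinates of the last layer of $\Gamma^{(l-1)}$. It shows that $\frac{\gamma}{q_*m}\langle h_u^{(l)},h_v^{(l)}\rangle$ is within $\omega$ of $0$ for different colors, and within $\omega$ of $1$ for equal colors. Averaging over $u\in V(G)$ and $v\in V(H)$ finishes the proof. ∎

## B Optimization of Expressive Lottery Tickets

### B.1 Proof of Theorem 3.3(a)

Condition on all layers but the last, whose $N$ inputs are spread by Appendix A.5. Let $X\in[-1,1]^{N\times m}$ have the graph embeddings as rows, and first evaluate the last layer exactly. The columns $X_j$ are independent.

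For a unit vector $u\in\mathbb R^N$, apply Lemma A.5 to the coefficients $\sqrt Nu$ with $A=2N$. Each column satisfies $|\langle u,X_j\rangle|\ge s:=(2N)^{-C}$ with probability at least $1/2$. By Hoeffding's inequality, $\|X^\top u\|_2\ge s\sqrt m/2$ except with probability $e^{-m/8}$.

The unit sphere has a net of mesh $s/(4\sqrt N)$ and size at most $(12\sqrt N/s)^N\le e^{m/16}$. Since $\|X\|\le\sqrt{Nm}$, we obtain $\|X^\top u\|_2\ge s\sqrt m/4$ for all unit $u$, outside a negligible event. The implementation changes $X$ by at most $\varepsilon\sqrt{Nm}\le s\sqrt m/8$ in operator norm.

For the implemented $X$, the eigenvalues of $XX^\top/(Nm)$ therefore lie in $[s^2/(64N),1]$. A gradient step multiplies the residual $X\alpha-y$ by $I-XX^\top/(Nm)$, which gives the stated rate. ∎

### B.2 Proof of Theorem 3.3(b)

Work in the ball of radius $R_0\le1$ from (9), where $\|\alpha\|_2\le1$. Put $E=\sqrt m\,K^{-2^{0.4L}}$ and $f_\pm=f(G_\pm)$. Then $|f_+-f_-|\le E$, and
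$$
\mathcal L=\Big(\frac{f_++f_-}2\Big)^2+\Big(1-\frac{f_+-f_-}2\Big)^2\ge1-E. \tag{10}
$$
By (8), the Hessian of $\mathcal L$ has norm at most $H=mK^{C_3L}\ge2$ in this ball. By (1) and $L\ge C\log k$, we have $\log m\le k\le2^{L/10}$, and $L$ is large. Consequently,
$$
\frac{R_0}{2H\sqrt E}\ge\exp(2^{L/3}). \tag{11}
$$
In particular, $\sqrt E\le R_0/2$.

Suppose $\|\theta-\theta_0\|_2\le R_0/2$ and $\mathcal L(\theta)\le1$. Move from $\theta$ a distance $\sqrt E$ against the gradient. The new point lies in the ball, so (10) and Taylor's theorem give
$$1-E\le1-\sqrt E\,\|\nabla\mathcal L(\theta)\|_2+HE/2.$$
Hence $\|\nabla\mathcal L(\theta)\|_2\le H\sqrt E$.

An $\eta$-stable run thus moves at most $\eta H\sqrt E$ per step while it is within $R_0/2$ of $\theta_0$. By (11) and induction, it stays there for all $t\le\exp(2^{L/3})/\eta$. During that time, (10) gives $\mathcal L\ge1/2$. ∎

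### B.3 Proof of Corollary 3.4

Both pruning rules produce a Bernoulli$(1-\rho)$ mask. Given the mask, the surviving weights are independent and identically distributed, and their normalized law satisfies the assumptions of Section 2. The gain is $k$ times their variance.

Random pruning has gain $g^2(1-\rho)$. For magnitude pruning, write a dense weight as $g\sqrt{3/m}\,U$ with $U$ uniform on $[-1,1]$. The gain is
$$3g^2\,\mathbb E\big[U^2\mathbf 1_{|U|>\rho}\big]=g^2(1-\rho^3).$$
After reinitialization, the mask is independent of the weights, so the network has exactly the law of a randomly pruned one. Since $\beta=0$, comparing each gain with $1$ proves the corollary. ∎

For Gaussian weights, the same calculation gives the magnitude-pruned gain $g^2\,\mathbb E[Z^2\mathbf 1_{|Z|>t}]$, where $\mathbb P(|Z|\le t)=\rho$. Setting it equal to $1$ yields the last column of the table in Section 4.

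## C Assumptions and Limitations

**Assumptions.** The theorems concern tanh MLPs of at least logarithmic depth and fan-in, with independent parameters and sums scaled by $1/(nB)$. They do not cover weight tying, ReLU activations or normalization layers.

**Limitations and scope.** The positive results hold for every dataset of the stated size. The negative results are worst-case statements. They require $L\ge C\log k$, which is $O(\log\log n)$ rounds at polylogarithmic fan-in, and ordered networks may well succeed on easier data.

The positive training result updates only the head. The negative result allows all weights to move, but does not cover normalized or noisy updates. Training success means fitting the given labels: Proposition 3.2 identifies the kernel of the node representation, but we prove no bound on test error.

Corollary 3.4 concerns one-shot magnitude pruning at initialization. The effect there is caused by the gain and can be removed by rescaling. We do not claim that it explains everything observed for iterative pruning after training.
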